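# Identification of the Heckman–Honoré model from a bounded window: Any number of risks with analytic errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a competing risks model in which the transformations of the $J$ latent durations, the regression indices and the joint error distribution are all unknown. The data may cover an arbitrarily short interval of durations, away from zero, and an arbitrarily small open set of regressors. We assume that the transformations and indices are continuously differentiable, that the indices vary in $J$ directions, and that the true errors have an analytic survival function, a positive density and bounded marginal densities. Rival error distributions need not be analytic. For every $J\ge2$, the transformations are then identified on the observed interval, up to location and scale. We give a necessary and sufficient condition for the indices to be identified on every open connected set of regressors. It always holds for nonsingular normal errors. A mixed proportional hazards structure with finite-variance frailties is identified if and only if no two risks have both proportional frailties and proportional integrated baseline hazards on the interval. With three risks and no moment condition, this pairwise criterion is false.

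**Keywords:** Competing risks, Nonparametric identification, Mixed proportional hazards, Roy model.

## 1. Introduction

This paper asks when the model

$$H_j(T_j)=a_j(X)+\varepsilon_j,\qquad j=1,\dots,J,\tag{1.1}$$

is identified without sending a duration or a regressor to a limit. Here $T_1,\dots,T_J$ are latent durations, $J\geq2$, and the regressors $X$ are independent of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_J)$. The increasing transformations $H_j$, the indices $a_j$ and the joint distribution of $\varepsilon$ are unknown. We observe $X$, the first failure time $Y=\min_jT_j$ and its cause $R=\arg\min_jT_j$. We take as known the functions

$$S(t|x)=P(Y>t\,|\,X=x),\qquad f_j(t|x)=\frac{\partial}{\partial t}P(Y\le t,\,R=j\,|\,X=x),\tag{1.2}$$

but only for $t$ in a bounded interval and $x$ in an open set, both of which may be arbitrarily small.

Model (1.1) is that of Heckman and Honoré (1989). They identify it by letting $t\to0$ and letting the indices range over the whole space. Arguments of this kind rest on thin sets, where estimation tends to be irregular (Khan and Tamer, 2010). Fosgerau and Kristensen (2021) avoid thin sets when the transformations are known and each index contains a known function of special regressors. They also point out that primitive conditions are lacking for the model without special regressors, even when the transformations are known.

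We use no special regressors, exclusion restrictions or known transformations. Our main assumptions are that the indices vary in $J$ directions and that the true survival function of $\varepsilon$ is analytic. Analyticity holds automatically in mixed proportional hazards models, and we do not impose it on the rival structures to be ruled out. Under these assumptions and the regularity conditions of Section 3, we obtain three results.

First, the transformations are always identified on the observed interval, up to location and scale (Theorem 1). This holds for any number of risks, with no rank or genericity condition on the error distribution.

Second, we give a necessary and sufficient condition for the indices to be identified on every open connected set of regressors (Theorem 2). Failure requires a linear dependence among the derivatives $H_1',\dots,H_J'$. It also requires, at every $x$, a linear dependence among the functions $f_j(\cdot|x)/H_j'$.

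Third, we resolve this condition in terms of primitives for three leading families: mixed proportional hazards with finite-variance frailties, normal errors, and independent or Archimedean errors (Theorems 3–5). In these families identification can fail only because of a single pair of risks. This is not true in general. We exhibit three risks that are jointly unidentified although no such pair exists.

The proof of the first result is topological. For fixed $t$, the observed vector $(S,\ln f_1,\dots,\ln f_J)$ traces a hypersurface in $\mathbb R^{J+1}$ as $x$ varies. These hypersurfaces are pieces of one surface, each translated by $(0,\ln H_1'(t),\dots,\ln H_J'(t))$. The relative translations can be recovered unless the surface slides along itself. The Poincaré–Miranda theorem shows that the surface generated by a survival function cannot do so everywhere, and analyticity carries this conclusion to the observed piece. Once the transformations are known, a Legendre transformation makes the problem for the indices linear.

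The closest earlier results restrict one component of (1.1). Lee (2006) allows unknown transformations but takes the indices to be linear. Lee and Lewbel (2013) allow unknown indices but take the transformations to be known. They impose a functional rank condition, which they verify in an example. Abbring and van den Berg (2003) need only an open range for the indices in the mixed proportional hazards model, but they use finite frailty means and the limit $t\to0$. Recent work by Hiabu et al. (2025), Shih et al. (2026) and Tedesco (2026) relies on exclusion restrictions. Our assumptions do not nest those of Fosgerau and Kristensen (2021), who allow discontinuous functions and discrete regressors alongside their special regressors.

We borrow three ideas. Recovering unknown shifts by matching overlapping pieces of one function comes from Fosgerau and Kristensen (2021). Comparing derivatives in $t$ and $x$ goes back to Horowitz (1996) and, for competing risks, Lee (2006). Symmetry of a Hessian is used for identification by Allen and Rehbeck (2019).

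Section 2 presents two examples and Section 3 states the assumptions. Section 4 proves the general results, Section 5 applies them, and Section 6 concludes.

## 2. Two motivating examples

Throughout, $K(u)=P(\varepsilon_1>u_1,\dots,\varepsilon_J>u_J)$ denotes the survival function of the errors.

### 2.1. Mixed proportional hazards

Let $V=(V_1,\dots,V_J)$ be strictly positive frailties, independent of $X$ and arbitrarily dependent on each other. Given $(X,V)$, the latent durations are independent with hazards $Z_j'(t)e^{-a_j(X)}V_j$, where $Z_j$ is the integrated baseline hazard. This is the usual specification for unemployment spells with several destinations. It has the form (1.1) with $H_j=\ln Z_j$ and

$$K(u)=E\big[\exp(-V^\top z)\big],\qquad z_j=e^{u_j}.\tag{2.1}$$

A Laplace transform is analytic on the open positive orthant, so $K$ is analytic on $\mathbb R^J$. The density of $\varepsilon$ is $E[\prod_jV_jz_je^{-V_jz_j}]>0$, and each marginal density is at most $1/e$. None of this requires $V$ to have moments.

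### 2.2. Accelerated failure times and the Roy model

With $H_j(t)=\ln t$, (1.1) is the accelerated failure time model. If $1/T_j$ denotes potential earnings in sector $j$, it is also the Roy model (Heckman and Honoré, 1990): we see the best-paying sector and the earnings there. Unknown $H_j$ allow each sector its own nonlinear reward to skill. The classical specification has jointly normal errors. One wants to know whether its conclusions about the indices depend on having imposed normality.

## 3. General framework

Fix $\mathcal T=(t_0,t_1)$ with $0<t_0<t_1<\infty$, and a non-empty open connected set $\mathcal X\subseteq\mathbb R^{d_X}$. A *structure* is a triple $(H,a,K)$ such that:

- each $H_j:(0,\infty)\to\mathbb R$ is a $C^1$ bijection with $H_j'>0$;
- $a:\mathcal X\to\mathbb R^J$ is $C^1$;
- $K$ is a $C^J$ survival function whose density $(-1)^J\partial_1\cdots\partial_JK$ is everywhere positive.

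Write $\mathrm D$ for a Jacobian matrix, $\mathbf 1$ for a vector of ones and $e_j$ for the $j$th unit vector. Define

$$u(t,x)=H(t)-a(x),\qquad p=-\nabla K,\qquad Q=\nabla^2K=-\mathrm Dp,$$

$$\mathcal U=u(\mathcal T\times\mathcal X),\qquad \mathcal H=\operatorname{span}\{H'(t):t\in\mathcal T\}\subseteq\mathbb R^J.$$

All entries of $p$ are positive. The space $\mathcal H$ contains vectors with positive entries, and it contains every increment of $H$ over the closure of $\mathcal T$. By the standard formula for cause-specific densities (Tsiatis, 1975),

$$S(t|x)=K(u(t,x)),\qquad f_j(t|x)=p_j(u(t,x))\,H_j'(t).\tag{3.1}$$

The latent durations are unchanged if $(H_j,a_j,\varepsilon_j)$ is replaced by

$$(\alpha_jH_j+\beta_j,\ \ \alpha_ja_j+\gamma_j,\ \ \alpha_j\varepsilon_j+\beta_j-\gamma_j),\qquad\alpha_j>0.\tag{3.2}$$

Identification is therefore understood up to these changes of units.

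**Definition 1.** Let $\mathcal X'\subseteq\mathcal X$ be non-empty, open and connected. A *rival on $\mathcal X'$* is a structure $(\tilde H,\tilde a,\tilde K)$, with $\tilde a$ defined on $\mathcal X'$, that generates the true $S,f_1,\dots,f_J$ on $\mathcal T\times\mathcal X'$. The true structure is *identified on $\mathcal X'$* if every rival satisfies, after a change of units (3.2), $\tilde H=H$ on $\mathcal T$ and $\tilde a=a$ on $\mathcal X'$.

In that case (3.1) also gives $\tilde K=K$ on $u(\mathcal T\times\mathcal X')$. The following two assumptions concern the true structure only.

**Assumption 1.** $K$ is real analytic on $\mathbb R^J$, and each $\varepsilon_j$ has a bounded density.

This covers every mixed proportional hazards model and every nonsingular normal distribution. It also covers any error distribution to which an arbitrarily small independent nonsingular normal vector has been added.

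**Assumption 2.** The function $a$ is bounded, and $\mathrm Da(x)$ has rank $J$ on a dense subset of $\mathcal X$.

We call $x$ *regular* if $\mathrm Da(x)$ has rank $J$. The assumption requires $J$ continuous regressors, all of which may enter every index. Rank $J-1$ would not suffice: if $a_J$ is constant, a smooth increasing transformation of $H_J$ can be absorbed into $\varepsilon_J$. Boundedness is used only to construct rivals.

The regular points form an open dense set on which $a$ is an open map. The identity theorem for analytic functions thus gives a fact that we use repeatedly:

**(A)** If an analytic function on $\mathbb R^J$ is not identically zero, then for each $t$ it is non-zero at $u(t,x)$ for an open dense set of $x$.

If one is willing to require that rivals are analytic too, (A) extends identification of $K$ to all of $\mathbb R^J$.

## 4. Main results

We begin with the surface described in the Introduction. Let

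$$\Gamma(u)=\big(K(u),\ln p_1(u),\dots,\ln p_J(u)\big),\qquad \Delta_d(u)=\det\Big[\mathrm D\Gamma(u),\ \binom{0}{d}\Big],\quad d\in\mathbb R^J.$$

Thus $\Delta_d(u)\neq0$ means that $\mathrm D\Gamma(u)$ has rank $J$ and that $(0,d)$ is not in its range.

We use two classical theorems. The Poincaré–Miranda theorem (see Kulpa, 1997) concerns a continuous map $F$ from a box in $\mathbb R^J$ to $\mathbb R^J$. If for each $l$ we have $F_l\le m_l$ on the lower $l$th face and $F_l\ge m_l'>m_l$ on the upper one, then the image of $F$ contains $\prod_l[m_l,m_l']$. Sard's (1942) theorem implies that a $C^1$ map from $\mathbb R^J$ to itself with identically zero Jacobian determinant has an image of measure zero.

**Lemma 1.** *Under Assumption 1, $\det Q$ is not identically zero. Neither is $\Delta_d$, for any $d\ne0$.*

*Proof.* We have
$$p_l(u)=\lim_{\eta\downarrow0}\eta^{-1}P(u_l<\varepsilon_l\le u_l+\eta,\ \varepsilon_k>u_k\text{ for }k\neq l).$$
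So $p_l$ is bounded, and it is non-increasing in $u_k$ for $k\ne l$. Let $\bar p_l(u_l)$ be its supremum over those other arguments. By monotone convergence $\bar p_l$ integrates to one. Hence $\liminf_{v\to-\infty}\bar p_l(v)=0$.

Choose $b_l<0$ with $\bar p_l(b_l)\le p_l(0)/2$. On the box $\prod_l[b_l,0]$, we have $p_l\le p_l(0)/2$ on the lower $l$th face and $p_l\ge p_l(0)$ on the upper one. The image of $p$ therefore contains a box, and $\det Q\not\equiv0$.

For the second claim, relabel the risks and rescale $d$ so that $d_1=1$. Put
$$F_1=-K,\qquad F_l=\ln p_l-d_l\ln p_1\quad(l\ge2).$$
Row operations give $\det\mathrm DF=\pm\Delta_d$. Choose $c$ so low that $K(0,c,\dots,c)>P(\varepsilon_1>1)$, and consider the slab $[0,1]\times(-\infty,c]^{J-1}$. On this slab,
$$F_1\le-K(0,c,\dots,c)\ \text{ if }u_1=0,\qquad F_1\ge-P(\varepsilon_1>1)\ \text{ if }u_1=1.$$
Also $p_1(u)\ge\min_{v\in[0,1]}p_1(v,c,\dots,c)>0$ there. Since $p_1$ is bounded, all the terms $|d_l\ln p_1|$ are bounded on the slab by some constant $m$.

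For $l\geq 2$, it follows that $F_l\ge m_l':=\ln p_l(1,c,\dots,c)-m$ when $u_l=c$. Choose $c_l<c$ with $\ln\bar p_l(c_l)+m\le m_l'-1$. Then $F_l\le m_l'-1$ when $u_l=c_l$. The image of $[0,1]\times\prod_{l\ge2}[c_l,c]$ under $F$ therefore contains a box, and $\Delta_d\not\equiv0$. ∎

The lemma rules out sliding, which identifies the transformations.

**Theorem 1.** *Under Assumptions 1–2, every rival on any $\mathcal X'$ satisfies $\tilde H_j=\alpha_jH_j+\beta_j$ on $\mathcal T$, for constants $\alpha_j>0$ and $\beta_j$, $j=1,\dots,J$.*

*Proof.* Mark the rival's objects with a tilde, and let $r_j=\ln(H_j'/\tilde H_j')$. By (3.1),

$$\tilde\Gamma(\tilde u(t,x))=\Gamma(u(t,x))+(0,r(t))\quad\text{on }\mathcal T\times\mathcal X'.\tag{4.1}$$

In particular $r$ is $C^1$. Suppose that $d=r'(t)\ne0$ for some $t$. By Lemma 1 and (A), there is a regular $x\in\mathcal X'$ with $\Delta_d(u(t,x))\neq0$.

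Differentiating (4.1) in $x$ at this point gives $\mathrm D\tilde\Gamma\,\mathrm D\tilde a=\mathrm D\Gamma\,\mathrm Da$. The right-hand side has rank $J$, and $\mathrm D\tilde\Gamma$ has only $J$ columns. So $\mathrm D\tilde\Gamma$ and $\mathrm D\Gamma$ have the same range. Differentiating (4.1) in $t$ gives
$$(0,d)=\mathrm D\tilde\Gamma\,\tilde H'(t)-\mathrm D\Gamma\,H'(t),$$
which lies in that range. This contradicts $\Delta_d\ne0$. Hence $r$ is constant. ∎

The argument is constructive when $H$ is $C^2$. Let $\Theta=(S,\ln f_1,\dots,\ln f_J)$. Wherever $\mathrm D_x\Theta$ has rank $J$, let $\nu=(\nu_0,\dots,\nu_J)\neq0$ be orthogonal to its columns. Since $\Theta=\Gamma(u)+(0,\ln H')$,

$$\sum_{j=1}^J\nu_j(t,x)\,\frac{H_j''(t)}{H_j'(t)}=\nu(t,x)^\top\partial_t\Theta(t,x).\tag{4.2}$$

By Lemma 1 and (A), no $d\neq0$ is orthogonal to $(\nu_1,\dots,\nu_J)$ at all such $x$. So $J$ suitable values of $x$ turn (4.2) into a nonsingular linear system for the ratios $H_j''(t)/H_j'(t)$.

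Analyticity cannot be replaced by infinite differentiability in Theorem 1. Take two independent errors with $K(u)=c\exp(-e^{u_1}-u_2)$ near the closure of $\mathcal U$. For small $\eta>0$, replace $e^{H_1}$ by $e^{H_1}+\eta$ on $\mathcal T$, and replace $a_2$ by $a_2+\eta e^{-a_1}$. This leaves (3.1) unchanged.

We now turn to the indices. The obstruction is a homogeneous function whose gradient, evaluated at $p$, moves with the regressors but not with the duration.

**Definition 2.** The true structure is *degenerate* if there are an open ball $U\subseteq\mathcal U$ and a $C^J$ function $\lambda$ on an open set containing $p(U)$ such that:

1. $\lambda$ is homogeneous of degree one, in the sense that $y^\top\nabla\lambda(y)=\lambda(y)$;
2. $\psi(u)=\nabla\lambda(p(u))$ is not constant on $U$;
3. $\mathrm D\psi(u)\,w=0$ for all $u\in U$ and $w\in\mathcal H$.

Degeneracy imposes algebraic restrictions along entire affine subspaces, including their unobserved parts.

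**Lemma 2.** *Suppose that Assumption 1 holds and the structure is degenerate. Then $\psi$ extends to a $C^{J-1}$ function on $U+\mathcal H$ that is invariant under translations in $\mathcal H$. For each $u\in U$, the matrix $A=\mathrm D\psi(u)$ satisfies*

$$p(u+w)^\top A=0,\qquad Q(u+w)A\ \text{ is symmetric},\qquad\text{for all }w\in\mathcal H.\tag{4.3}$$

*Proof.* The function $\psi$ is constant on each convex set $U\cap(u+\mathcal H)$, which gives the extension. On $U$ we have $\mathrm D\psi=-\nabla^2\lambda(p)\,Q$, and homogeneity gives $\nabla^2\lambda(y)y=0$. So $p^\top\mathrm D\psi=0$ and $Q\,\mathrm D\psi$ is symmetric on $U$. Since $\mathrm D\psi(u+w)=A$, (4.3) holds for small $w\in\mathcal H$. Both statements are analytic identities in $w$, so they hold for all $w\in\mathcal H$. ∎

The next lemma turns such a function $\psi$ into a rival.

**Lemma 3.** *Let Assumptions 1–2 hold. Let $\psi$ be a $C^{J-1}$ map into $\mathbb R^J$ with $p^\top\mathrm D\psi=0$, defined on an open set $O$ that contains the closure of $u(\mathcal T\times\mathcal X')$. If $\psi(u(t,x))$ does not depend on $t$ and is not constant in $x\in\mathcal X'$, then the structure is not identified on $\mathcal X'$.*

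*Proof.* The closure in question is compact. Choose smooth functions $\chi_1,\chi_2$ with compact support in $O$, such that $\chi_1=1$ near this closure and $\chi_2=1$ near the support of $\chi_1$. For small $\eta>0$, the map $\Phi(u)=u+\eta\chi_2(u)\psi(u)$ is a $C^{J-1}$ diffeomorphism of $\mathbb R^J$. Its inverse tends to the identity in $C^{J-1}$ as $\eta\to0$.

Let $K_\eta=K\circ\Phi^{-1}$. On the interior of $\{\chi_2=1\}$ we have $p^\top\mathrm D\Phi=p^\top$. So for all small $\eta$, on a fixed neighbourhood of the support of $\chi_1$,
$$\nabla K_\eta=-p\circ\Phi^{-1}.$$
Hence $K_\eta$ is $C^J$ there and tends to $K$ in $C^J$.

Put $\tilde K=K+\chi_1(K_\eta-K)$. This is a compactly supported, $C^J$-small perturbation of $K$. The density of $K$ is bounded away from zero on compact sets. For small $\eta$, therefore, $\tilde K$ is a survival function with positive density.

Let $\tilde H=H$ and $\tilde a(x)=a(x)-\eta\psi(u(t,x))$. Then $\tilde u=\Phi(u)$, and for small $\eta$ this point lies in the interior of $\{\chi_1=1\}$. So $\tilde K(\tilde u)=K(u)$ and $\tilde p(\tilde u)=p(u)$, and by (3.1) we have a rival. Since $\tilde H=H$ and $\tilde a-a$ is not constant, it does not arise from a change of units. ∎

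We can now characterize identification.

**Theorem 2.** *Under Assumptions 1–2, the structure is identified on every non-empty open connected $\mathcal X'\subseteq\mathcal X$ if and only if it is not degenerate.*

*Proof.* Suppose that the structure is degenerate. Since $U\subseteq\mathcal U$ and regular points are dense, there are $t$ and a regular $x$ with $u(t,x)\in U$ and $\mathrm D\psi(u(t,x))\neq0$. Let $\mathcal X'$ be a small ball around $x$. By Lemma 2, Lemma 3 applies with $O=U+\mathcal H$. So identification fails on $\mathcal X'$.

Conversely, suppose that identification fails on some $\mathcal X'$. By Theorem 1 there is a rival with $\tilde H=H$ on $\mathcal T$ for which $\delta=a-\tilde a$ is not constant. By (3.1),

$$\tilde K\big(u(t,x)+\delta(x)\big)=K(u(t,x)),\qquad\tilde p\big(u(t,x)+\delta(x)\big)=p(u(t,x)).\tag{4.4}$$

Fix $t^*\in\mathcal T$. By Lemma 1 and (A), we can choose a regular $x^*$ such that $\mathrm D\delta(x^*)\ne0$ and $Q$ is invertible at $u^*=u(t^*,x^*)$. Differentiating (4.4) in $x$ gives $\tilde Q\,\mathrm D\tilde a=Q\,\mathrm Da$, so $\tilde Q$ is invertible at $u^*+\delta(x^*)$. Let $v$ and $\tilde v$ be the $C^{J-1}$ local inverses of $p$ and $\tilde p$ at these two points.

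Every $y$ near $p(u^*)$ equals $p(u(t^*,x))$ for some $x$ near $x^*$. So (4.4) gives $\tilde K(\tilde v(y))=K(v(y))$, and differentiation gives $y^\top\mathrm D\tilde v=y^\top\mathrm Dv$. It follows that
$$\lambda(y):=y^\top\big(\tilde v(y)-v(y)\big)\quad\text{has gradient}\quad\nabla\lambda=\tilde v-v.$$
Thus $\lambda$, the difference between the two Legendre transforms, is $C^J$ and homogeneous of degree one. The function $\psi=\nabla\lambda\circ p$ satisfies $\psi(u(t^*,x))=\delta(x)$ near $x^*$, so $\mathrm D\psi(u^*)\ne0$.

It remains to check condition 3. For $x$ near $x^*$, put $A=\mathrm D\psi(u(t^*,x))$, so that $\mathrm D\delta=-A\,\mathrm Da$. Differentiate (4.4) in $x$ at an arbitrary $t\in\mathcal T$, and cancel the surjective matrix $\mathrm Da$. This gives
$$p^\top A=0,\qquad\tilde Q+\tilde QA=Q,$$
with $p,Q$ evaluated at $u(t,x)$ and $\tilde Q$ at $\tilde u(t,x)$. So $\tilde QA$ is symmetric, and hence so is $QA=\tilde QA+A^\top\tilde QA$.

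Differentiating $A^\top p=0$ in $t$ now gives $0=A^\top QH'(t)=QAH'(t)$. For each $t$, the matrix $Q(u(t,x))$ is invertible for a dense set of $x$. By continuity, $AH'(t)=0$ for all $x$ near $x^*$ and all $t\in\mathcal T$. The points $u(t^*,x)$ cover a ball $U$ around $u^*$, so the structure is degenerate. ∎

Since $H$ is identified, the conditions in the next two corollaries can be read from the functions (1.2).

**Corollary 1.** *Under Assumptions 1–2, the structure is identified on $\mathcal X$ if either:*

*(i) $H_1',\dots,H_J'$ are linearly independent on $\mathcal T$; or*

*(ii) for one $x\in\mathcal X$, the $J$ functions $f_j(\cdot|x)/H_j'$ are linearly independent on $\mathcal T$.*

*Proof.* Under (i), $\mathcal H=\mathbb R^J$, so conditions 2 and 3 of Definition 2 are incompatible. Under (ii), there are $w^1,\dots,w^J\in\mathcal H$ for which the analytic function $\det[p(u+w^1),\dots,p(u+w^J)]$ is not identically zero. If the structure were degenerate, (4.3) would give $\mathrm D\psi=0$ on a dense subset of $U$, a contradiction. ∎

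**Corollary 2.** *Let Assumptions 1–2 hold. Suppose that, for some $k$ and some $c\in\mathbb R^J$ that is not a multiple of $e_k$, the ratio $\rho=c^\top p/p_k$ evaluated at $u(t,x)$ does not depend on $t$ for any $x$. Then the structure is not identified on any $\mathcal X'$.*

*Proof.* If $\rho$ were constant on $\mathbb R^J$, then $Q(c-\rho e_k)\equiv0$, contradicting Lemma 1. So $\psi=\rho c-\rho^2e_k/2$ is analytic and non-constant. By (A), $\psi(u(t,x))$ is not constant in $x\in\mathcal X'$. Moreover $p^\top\mathrm D\psi=(c^\top p-\rho p_k)\mathrm D\rho=0$. Apply Lemma 3 with $O=\mathbb R^J$. ∎

We call risks $j\ne k$ *twins* if $(p_j/p_k)(u(t,x))$ does not depend on $t\in\mathcal T$ for any $x\in\mathcal X$. This is a pairwise analogue of the proportionality in the censoring model of Koziol and Green (1976). By Corollary 2, twins always destroy identification. When $J=2$, Corollary 1(ii) shows that nothing else does. With more risks, the answer depends on the error distribution.

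## 5. Applications

### 5.1. Mixed proportional hazards

For this model, degeneracy can be reduced to a question about the second moments of the frailties. The following lemma answers that question. For an $n\times n$ matrix $C$ and $y\in\mathbb R^n$, define
$$M_C(y)=C\operatorname{diag}(y)+\operatorname{diag}(Cy),$$
$$\kappa_C(y)=\det\big[\mathbf 1,\ M_C(y)\mathbf 1,\ \dots,\ M_C(y)^{n-1}\mathbf 1\big].$$

**Lemma 4.** *Let $C_{jk}=E[V_jV_k]$, where $V_1,\dots,V_n$ are square integrable and no two are equal almost surely. Then the polynomial $\kappa_C$ is not identically zero.*

*Proof.* We use induction on $n$. For $n=1$, $\kappa_C=1$. For $n\geq2$, relabel so that $C_{nn}$ is the smallest diagonal entry, and let $C_0$ be the leading $(n-1)\times(n-1)$ block. At a point $(y,0)$ with $y\in\mathbb R^{n-1}$,
$$M_C=\begin{pmatrix}M_{C_0}(y)&0\\ b^\top&\beta\end{pmatrix},\qquad b_l=C_{nl}y_l,\quad\beta=b^\top\mathbf 1.$$

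Suppose that $\kappa_C(y,0)=0$. The annihilator of the vectors $M_C^m\mathbf 1$, $m\ge0$, is then non-zero and invariant under $M_C^\top$. So $M_C$ has a possibly complex left eigenvector $(\ell,\ell_n)$ with $\ell^\top\mathbf 1+\ell_n=0$. (This is the test of Hautus, 1969.)

If $\ell_n=0$, then $\kappa_{C_0}(y)=0$. Otherwise the eigenvalue is $\beta$, we have $\ell\ne0$, and
$$0=\ell^\top\big(M_{C_0}(y)-\mathbf 1b^\top-\beta\,\mathrm{Id}\big)=\ell^\top M_G(y),\qquad G_{kl}=C_{kl}-C_{nl}\quad(k,l<n).$$
In both cases $\kappa_{C_0}(y)\det M_G(y)=0$. By the induction hypothesis, it suffices to show that $\det M_G\not\equiv0$.

The diagonal of $G$ is positive, because $2G_{kk}=C_{kk}-C_{nn}+E[(V_k-V_n)^2]$. So $l(k):=\min\{l:G_{kl}\ne0\}\le k$. Take $y_l=\eta^l$, divide row $k$ of $M_G(y)$ by $(Gy)_k$, and let $\eta\downarrow0$. The row converges to $(e_k+e_{l(k)})^\top$. The limit matrix is lower triangular with positive diagonal, so $\det M_G\not\equiv0$. ∎

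**Theorem 3.** *Let the true structure be the mixed proportional hazards model (2.1), with $E[V_j^2]<\infty$ for all $j$, and let Assumption 2 hold. It is identified on $\mathcal X$ if and only if there is no pair $j\ne k$ for which $V_j/V_k$ is almost surely constant and $Z_j/Z_k$ is constant on $\mathcal T$.*

*Proof.* Shift the indices so that $E[V_j]=1$, and let $C=E[VV^\top]$. From (2.1),

$$p_j=z_jE[V_je^{-V^\top z}],\qquad Q=N-\operatorname{diag}(p),\qquad N_{jk}=z_jz_kE[V_jV_ke^{-V^\top z}].\tag{5.1}$$

A pair as in the theorem has $p_j/p_k=z_j/z_k$, which does not depend on $t$. The two risks are twins, so identification fails. By Theorem 2, it remains to show that degeneracy produces such a pair.

Take $\psi$, $U$ and $A=\mathrm D\psi(u)$ from Lemma 2. The positive vectors form a non-empty open subset of $\mathcal H$. We can therefore choose a positive $w\in\mathcal H$ such that $w_j=w_k$ only if $H_j'=H_k'$ on $\mathcal T$. We apply (4.3) at $u+(\ln s)w$, where $z_j(s)=e^{u_j}s^{w_j}$, and let $s\downarrow0$.

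*Step 1: $A$ is block triangular and diagonalizable.* We have $p_j\sim z_j(s)$ and $0\leq N_{jk}\le C_{jk}z_j(s)z_k(s)$. So
$$(QA)_{jk}=-z_j(s)\big(A_{jk}+o(1)\big).$$
Symmetry of $QA$ then gives

$$A_{jk}=0\quad\text{whenever }w_j<w_k.\tag{5.2}$$

The same bounds give $N_{jk}/\sqrt{p_jp_k}\to0$, so $-Q$ is positive definite for small $s$. The matrix $A$ is self-adjoint for the inner product defined by $-Q$, and hence diagonalizable.

*Step 2: reduction to one block.* Let $\omega$ be the largest $w_k$ for which column $k$ of $A$ is not identically zero on $U$. Let $I_-$, $I$ and $I_+$ collect the indices with $w_k<\omega$, $w_k=\omega$ and $w_k>\omega$. Put $B=A_{II}$.

By (5.2), the span of $\{e_k:k\in I\cup I_+\}$ is invariant under $A$. If $B=0$ at some $u$, the restriction of $A$ to this span is both nilpotent and diagonalizable, so it is zero. By the choice of $\omega$, we therefore have $B\ne0$ on a non-empty open subset of $U$.

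The function $\psi$ does not depend on the coordinates in $I_+$, so neither does $A$. By analyticity, (4.3) remains true, with the same $A$, when these coordinates are changed arbitrarily. Send them to $-\infty$. Then (5.1) and (5.2) give

$$p_I^\top B=0,\qquad Q_{II}B\ \text{ is symmetric},\tag{5.3}$$

where $p$ and $Q$ are now evaluated with $z_k=0$ for $k\in I_+$.

*Step 3: a second-order expansion.* Fix the coordinates of $u$ outside $I$ so that $B\ne0$ for an open set of values of $y=(e^{u_j})_{j\in I}$. Let $\tau=s^\omega$ and
$$g_j(s)=E\Big[V_j\exp\Big(-\sum_{l\in I_-}V_lz_l(s)\Big)\Big],\qquad j\in I.$$
The functions $g_j$ do not depend on $y$, and they tend to one. Dominated convergence gives, for $j,k\in I$,
$$p_j=\tau y_j\big(g_j(s)-\tau(C_{II}y)_j+o(\tau)\big),\qquad N_{jk}=\tau^2y_jy_k\big(C_{jk}+o(1)\big).$$
Hence

$$-\tau^{-2}\operatorname{diag}(y)^{-1}Q_{II}=\tau^{-1}\operatorname{diag}(g(s))-M_{C_{II}}(y)+o(1).\tag{5.4}$$

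The leading terms in (5.3) show that $y^\top B=0$ and that $\operatorname{diag}(y)B$ is symmetric. Consequently $B\mathbf 1=0$. Since $Q_{II}B$ is symmetric too, $B$ commutes with the left-hand side of (5.4).

Pass to a sequence $s\downarrow0$ along which every $(g_j-g_k)/\tau$ converges in $[-\infty,\infty]$. Call $j$ and $k$ equivalent if this limit is finite. Neither the limits nor the classes depend on $y$. Commutation with (5.4) shows that $B_{jk}(g_j-g_k)/\tau$ stays bounded. So $B$ is block diagonal with respect to the classes.

Choose a class $L$ with $B_{LL}\ne0$ on an open set of $y$, and fix the coordinates of $y$ outside $L$ at a point of that set. Taking limits, $B_{LL}$ commutes with $M_{C_{LL}}(y_L)+D_0$, where $D_0$ is a diagonal matrix that does not depend on $y_L$.

*Step 4: conclusion.* Since $B_{LL}\mathbf 1=0$, the non-zero matrix $B_{LL}$ annihilates all the vectors
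$$\big(M_{C_{LL}}(y_L)+D_0\big)^m\mathbf 1,\qquad m=0,\dots,|L|-1.$$
Their determinant is a polynomial in $y_L$ that vanishes on an open set, and so identically. Its homogeneous part of degree $|L|(|L|-1)/2$ is $\kappa_{C_{LL}}$. By Lemma 4, $V_j=V_k$ almost surely for two distinct $j,k\in L$. Since $w_j=w_k$, we also have $H_j'=H_k'$ on $\mathcal T$, so $Z_j/Z_k$ is constant there. ∎

In contrast to Abbring and van den Berg (2003), the theorem uses no data near $t=0$, and the rivals need not be mixed proportional hazards models. Its "only if" part also refers to this larger class of rivals. The scale constants in (3.2) correspond to the power transformations of Ridder (1990).

Theorem 3 applies even where both conditions of Corollary 1 fail. Let $J=3$ and $Z_j(t)=t$, and let $V$ be uniform on a small circle centred at $\mathbf 1$ in the plane $V_1+V_2+V_3=3$. Then $K$ depends only on $\sum_jz_j$ and $\sum_jz_j^2$, so $p(u(t,x))$ stays in a plane through the origin as $t$ varies. Yet no two frailties are proportional, and the structure is identified.

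The moment condition cannot be removed from the theorem.

**Proposition 1.** *There is a mixed proportional hazards structure with three risks that satisfies Assumptions 1–2, has no twins, and is not identified on any $\mathcal X'$.*

*Proof.* Let $q_c(v)=c(4\pi v^3)^{-1/2}e^{-c^2/(4v)}$ be the Lévy density, whose Laplace transform is $e^{-c\sqrt z}$. Both $q_2/q_1$ and $q_2'/q_1$ are bounded, and $q_2'$ integrates to zero. So for small $\theta>0$,
$$q_1(v_1)q_1(v_2)q_1(v_3)+\theta\,q_2'(v_1)q_2'(v_2)q_2(v_3)$$
is a probability density. If $V$ has this density, then
$$K=e^{-b}+\theta z_1z_2e^{-2b},\qquad b=\sqrt{z_1}+\sqrt{z_2}+\sqrt{z_3}.$$
Differentiation shows that $p$ is proportional to
$$\big(\sqrt{z_1}-\xi,\ \sqrt{z_2}-\xi,\ \sqrt{z_3}\big),\qquad\xi=\frac{2\theta z_1z_2}{e^{b}+2\theta z_1z_2}.$$

Take $Z_j(t)=t$ and any $a$ satisfying Assumption 2, so that $z_j=te^{-a_j(x)}$. The function $\xi/\sqrt t$ is positive and analytic in $t>0$, and it tends to zero as $t\to0$. It is therefore not constant on $\mathcal T$. So all three pairwise ratios vary with $t$ whenever $a_1(x)\ne a_2(x)$, and there are no twins. However,
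$$\frac{p_1-p_2}{p_3}=\frac{\sqrt{z_1}-\sqrt{z_2}}{\sqrt{z_3}}$$
does not depend on $t$. Corollary 2 applies. ∎

### 5.2. Normal errors

With normal errors there are no exceptional cases.

**Theorem 4.** *Let the true $\varepsilon$ be normal with nonsingular covariance matrix $\Sigma$, and let Assumption 2 hold. Then the structure is identified on $\mathcal X$.*

*Proof.* Absorb the mean into $a$. Write $\langle v,v'\rangle=v^\top\Sigma^{-1}v'$, with norm $\|\cdot\|$, and fix a positive $w\in\mathcal H$. Let $\mathcal C_j=\{y\ge0:y_j=0\}$, and let $v^j$ be the point of least norm in $\mathcal C_j-w$.

The points $v^j$ are distinct. Indeed, suppose that $v^j=v^k=v$ with $j\ne k$, and put $\mu=\Sigma^{-1}v$. The two sets of first-order conditions give $\mu_l\ge0$ and $\mu_l(v_l+w_l)=0$ for every $l$. Then $\|v\|^2=-\mu^\top w\le0$, which contradicts $v_j=-w_j<0$.

The value $p_j(u-sw)$ is the integral of the normal density over $u-sw+\mathcal C_j$. Write the variable of integration as $sv^j+u+\zeta$. Up to a constant factor,
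$$p_j(u-sw)=e^{-s^2\|v^j\|^2/2-s\langle v^j,u\rangle}\int_{\mathcal C_j-s(w+v^j)}e^{-s\langle v^j,\zeta\rangle-\|u+\zeta\|^2/2}\,d\zeta.$$
By the definition of $v^j$, we have $\langle v^j,\zeta\rangle\ge0$ on the domain of integration. So the integral is bounded as $s\to\infty$. The domain contains $\{\zeta\in\mathcal C_j:\|\zeta\|\le1/s\}$, so the integral is at least a constant times $s^{1-J}$. Hence
$$\ln p_j(u-sw)=-s^2\|v^j\|^2/2-s\langle v^j,u\rangle+O(\ln s).$$

If $u$ lies on none of the hyperplanes $\langle v^j-v^k,u\rangle=0$, every ratio $p_j/p_k$ with $j\neq k$ tends to zero or infinity along this ray. The functions $s\mapsto p_j(u-sw)$ are then linearly independent. If the structure were degenerate, (4.3) would give $\mathrm D\psi=0$ on a dense subset of $U$, a contradiction. Theorem 2 completes the proof. ∎

Thus, when data come from a log-normal Roy model satisfying Assumption 2, the sector indices can be recovered up to the units (3.2). This holds for any number of sectors, and the researcher need impose neither normality nor the logarithmic transformation.

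### 5.3. Independent and Archimedean errors

Finally, let

$$K(u)=\Psi\Big(\sum_j\varphi_j(u_j)\Big),\tag{5.5}$$

where $\Psi$ is $C^2$ on $(0,\infty)$ with $\Psi'<0$, and each $\varphi_j$ is analytic with $\varphi_j'>0$ and $\varphi_j(-\infty)=0$. Independent errors correspond to $\Psi(v)=e^{-v}$.

**Theorem 5.** *Under (5.5) and Assumptions 1–2, the structure is identified on $\mathcal X$ if and only if it has no twins. Twins exist if and only if, for some $j\ne k$ and positive constants $c_j,c_k,\theta_j,\theta_k$,*
$$\varphi_j(v)=c_je^{\theta_jv},\qquad\varphi_k(v)=c_ke^{\theta_kv},\qquad\theta_jH_j'=\theta_kH_k'\ \text{ on }\mathcal T.$$

*Proof.* Two such risks are twins, and twins preclude identification. By Theorem 2, it suffices to show that degeneracy produces such a pair.

Write $\varphi'$ and $\varphi''$ for the vectors with entries $\varphi_j'(u_j)$ and $\varphi_j''(u_j)$. Then
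$$p=-\Psi'\varphi',\qquad Q=\Psi''\varphi'\varphi'^\top+\Psi'\operatorname{diag}(\varphi'').$$
So (4.3) implies
$$\varphi_j''(u_j+w_j)A_{jk}=\varphi_k''(u_k+w_k)A_{kj}\qquad\text{for all }w\in\mathcal H.$$

Since $p$ is positive and $p^\top A=0$, a non-zero $A$ has a non-zero off-diagonal entry $A_{jk}$. No $\varphi_j$ is affine, so the zeros of $\varphi_j''$ are isolated. Hence, for some $j\neq k$ and an open set of $u$, both sides are non-zero at $w=0$. Logarithmic differentiation in the direction $w$ gives
$$w_j\frac{\varphi_j'''(u_j)}{\varphi_j''(u_j)}=w_k\frac{\varphi_k'''(u_k)}{\varphi_k''(u_k)}\qquad\text{for all }w\in\mathcal H.$$

Taking $w$ positive and varying $u_j$ and $u_k$ separately shows that the two ratios are constants, $\theta_j$ and $\theta_k$. Taking $w=H'(t)$ gives $\theta_jH_j'=\theta_kH_k'$. By analyticity, $\varphi_j'''=\theta_j\varphi_j''$ on $\mathbb R$. The only strictly increasing solutions with $\varphi_j(-\infty)=0$ are $c_je^{\theta_jv}$ with $c_j,\theta_j>0$. The same holds for $\varphi_k$. ∎

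## 6. Conclusion

When the true errors are analytic and the indices vary in $J$ directions, the Heckman–Honoré model can be studied from a bounded window of durations and regressors, for any number of risks. Under our regularity conditions, the transformations are always identified on that window up to units. The indices are identified on every open connected set of regressors exactly when the structure is not degenerate, and we have made this condition explicit for the leading error distributions. We have not treated models with fewer continuous regressors than risks, or estimation, for which the linear system (4.2) is a natural starting point.
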